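# The optimal linear rate of nonlinear primal-dual hybrid gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear primal-dual hybrid gradient (PDHG) methods solve saddle-point problems on Banach spaces using Bregman proximal steps and products with a linear operator. For smooth and strongly convex problems with condition number $\kappa$, Darbon and Langlois proved the linear rate $\theta$ given by $\kappa=\sqrt\theta/(1-\theta)$. We ask for the best rate that the same operations allow. When the operator factors through a Hilbert space, for instance when one of the two norms is Euclidean, we find it for every $\kappa$. It equals $\rho^4$, where
$$\frac{\pi\kappa}{2}=\frac{\rho}{1-\rho^2}+\operatorname{artanh}\rho .$$
In arbitrary reflexive Banach spaces we give a method with rate $\theta^{1.01}$, so $\theta$ is never optimal. We also prove that $\rho^4$ is out of reach in that generality when $\kappa$ is large.

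**Keywords:** Convex optimization, primal-dual splitting, Bregman divergences, lower complexity bounds, Hilbert's inequality.

## 1 Introduction

### Overview

The nonlinear PDHG method alternates Bregman proximal steps in a primal and a dual variable. The norms of the two spaces affect it through a single number, the operator norm that sets the stepsizes. Darbon and Langlois [1] used this freedom to pick norms for which that number is cheap to compute. They also showed how to accelerate the method when neither Bregman kernel is quadratic. For smooth and strongly convex problems their error bound is $\theta^K$ after $K$ iterations, with $\log(1/\theta)\sim1/\kappa$.

Known lower bounds match this exponent only up to a constant factor. With quadratic kernels the exponent can be doubled [9]. This leaves open whether $\theta$ can be improved, and whether general kernels cost anything.

To see what is at stake, consider the regularized matrix game
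$$\min_{x\in\Delta_n}\max_{y\in\Delta_m}\ \lambda\sum_jx_j\log x_j+\langle y,Ax\rangle-\lambda\sum_iy_i\log y_i,\tag{1}$$
for which $\kappa=\max|A_{ij}|/\lambda$. The method of [1] has the form
$$x_{k+1}\propto x_k^{\vartheta}\,e^{-(1-\vartheta)A^*\tilde y_k/\lambda},\qquad y_{k+1}\propto y_k^{\vartheta}\,e^{(1-\vartheta)A\tilde x_{k+1}/\lambda},\tag{2}$$
with $\vartheta=\theta$, $\tilde y_k=y_k+\theta(y_k-y_{k-1})$ and $\tilde x_{k+1}=x_{k+1}$. If $A$ is a Gram matrix, we show that extrapolating both variables from all their past increments makes (2) converge at any rate $\vartheta\in(\rho^4,1)$. The number of products and proximal steps per iteration stays the same.

| $\kappa$ | $\theta$ | $\rho^4$ | $\log\rho^4/\log\theta$ |
|---|---|---|---|
| 1 | 0.382 | 0.119 | 2.21 |
| 10 | 0.905 | 0.864 | 1.46 |
| 100 | 0.990 | 0.987 | 1.30 |
| $\to\infty$ | | | $4/\pi$ |

### Related work

Chambolle and Pock analyzed the linear PDHG method [2] and its Bregman version [3]. The closest work to ours is [1, Propositions 4.3–4.4]. Rates of the same order in non-Euclidean geometries appear in [4, 5]. For general kernels we know of no earlier guarantee whose exponent is asymptotically larger than $1/\kappa$.

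In Hilbert spaces, the triple momentum method [6] attains the exact lower rate bound of Drori and Taylor [7]. It grew out of the frequency-domain analysis of [8]. Upadhyaya et al. [9] extended it to composite problems. With quadratic kernels, their result gives the rate $(1-(1+\kappa^2)^{-1/2})^2$, whose exponent is asymptotic to $2/\kappa$.

Lower bounds for bilinear saddle-point problems [10, 11] use bidiagonal operators that reveal one coordinate at a time. We use the same operator and put the difficulty in the kernels. Designing a nonsmooth worst-case kernel and then smoothing it is an idea of Dragomir et al. [12], who studied relatively smooth minimization. Specific geometries can admit faster methods, as Karmarkar et al. [13] showed for matrix games. They also use proximal steps with several centers. Our Fourier estimate is a weighted form of Hilbert's inequality [14].

### Our contributions

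Section 3 introduces a family of nonlinear PDHG methods with memory. Section 4 contains the three main results.

- Proposition 4.1 gives the optimal rate, for every condition number, when the operator factors through a Hilbert space.
- Proposition 4.2 improves on $\theta$ under exactly the assumptions of [1].
- Proposition 4.3 shows that general Banach spaces are strictly harder than the Hilbertian case.

In units of $1/\kappa$, as $\kappa\to\infty$, the exponents are therefore ordered as follows:
$$\underbrace{1}_{\text{rate }\theta}\ <\ \text{optimum in Banach spaces}\ <\ \underbrace{4/\pi}_{\text{Hilbertian optimum}}\ <\ \underbrace{2}_{\text{quadratic kernels}}.$$
We do not determine the exact value of the second quantity.

## 2 Setup

Let $\mathcal X,\mathcal Y$ be real reflexive Banach spaces and let $A:\mathcal X\to\mathcal Y$ be bounded and linear. We study
$$\inf_{x\in\mathcal X}\sup_{y\in\mathcal Y^*}\ g(x)+\langle y,Ax\rangle-h^*(y).$$
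The spaces $\mathcal X$ and $\mathcal Y^*$ carry kernels $\phi_{\mathcal X}$ and $\phi_{\mathcal Y^*}$. In either space we write $\|\cdot\|$ for the norm and $D(z,z')=\phi(z)-\phi(z')-\langle\nabla\phi(z'),z-z'\rangle$.

### Assumptions

We keep the hypotheses of [1].

- **(A1)** $g$ and $h$ are proper, convex and lower semicontinuous, $g+h\circ A$ has a minimizer, and $h$ is finite and continuous at a point of $A(\operatorname{dom}g)$.
- **(A2)** Both kernels are proper, convex, lower semicontinuous, essentially smooth and essentially strictly convex.
- **(A3)–(A4)** $\operatorname{dom}\partial g\subset\operatorname{int}\operatorname{dom}\phi_{\mathcal X}$ and $\operatorname{dom}\partial h^*\subset\operatorname{int}\operatorname{dom}\phi_{\mathcal Y^*}$.
- **(A5)** Both kernels are 1-strongly convex, and hence supercoercive.
- **(A6)–(A7)** $g-\gamma_g\phi_{\mathcal X}$ and $h^*-\gamma_{h^*}\phi_{\mathcal Y^*}$ are convex, with $\gamma_g,\gamma_{h^*}>0$.

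The condition number is $\|A\|/\sqrt{\gamma_g\gamma_{h^*}}$. Multiplying each kernel by its $\gamma$ and each norm by $\sqrt\gamma$, we assume from now on that $\gamma_g=\gamma_{h^*}=1$.

There is a unique saddle point $(\bar x,\bar y)$. Starting from $(x_0,y_0)\in\operatorname{dom}\partial g\times\operatorname{dom}\partial h^*$, we measure the error by
$$E_k=D(\bar x,x_k)+D(\bar y,y_k).$$

We use the following standard fact [1, Lemma 2.1 and Fact A.8]. Let $f$ be $g$ or $h^*$, let $\phi$ be its kernel, and let $F=af+b\phi+(\text{a continuous affine function})$ with $a,b>0$. Then $F$ has a unique minimizer $\hat z\in\operatorname{dom}\partial f$, and
$$F(z)\ge F(\hat z)+(a+b)D(z,\hat z)\quad\text{for }z\in\operatorname{dom}\partial f.\tag{3}$$

The next definition is the nonlinear analogue of the usual linear span assumption.

**Definition 2.1.** Set $Y_0=\operatorname{span}\{y_0\}$. For $k\ge1$, let $X_k\subset\mathcal X$ and $X_k'\subset\mathcal X^*$ be the smallest subspaces such that:

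- $x_0\in X_k$ and $A^*Y_{k-1}\subset X_k'$;
- $\nabla\phi_{\mathcal X}(x)\in X_k'$ for all $x\in X_k\cap\operatorname{int}\operatorname{dom}\phi_{\mathcal X}$;
- $\arg\min\{ag+b\phi_{\mathcal X}-\langle p,\cdot\rangle\}\in X_k$ for all $p\in X_k'$ and $a,b\ge0$ with $a+b>0$.

Define $Y_k\subset\mathcal Y^*$ and $Y_k'\subset\mathcal Y$ in the same way from $y_0$, $AX_k$, $h^*$ and $\phi_{\mathcal Y^*}$. A *nonlinear primal-dual method* is any rule that produces $(x_k,y_k)\in X_k\times Y_k$.

Such a method may use its whole history and any number of proximal steps. The methods of [1] qualify, up to a shift of one index.

**Definition 2.2.** Let $\mathsf B(\kappa)$ be the class of problems and starting points satisfying (A1)–(A7) with $\|A\|\le\kappa$. Let $\mathsf H(\kappa)$ be the subclass in which $A=A_2A_1$ for some Hilbert space $H$ and operators $A_1:\mathcal X\to H$, $A_2:H\to\mathcal Y$ with $\|A_1\|\|A_2\|\le\kappa$.

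A rate $\vartheta$ is *attainable* on a class if some method satisfies $E_K\le C\vartheta^KE_0$ for all $K$, with one constant $C$ for the whole class. The infima of the attainable rates are denoted by $\vartheta_{\mathsf B}(\kappa)$ and $\vartheta_{\mathsf H}(\kappa)$.

A problem in $\mathsf B(\kappa)$ belongs to $\mathsf H(\kappa)$ as soon as one of its two norms is Hilbertian. The kernels remain arbitrary.

## 3 The nonlinear PDHG method with memory

We interlace the variables by writing $z_{2k-1}=x_k$ and $z_{2k}=y_k$. For $t\le0$, we let $z_t=x_0$ if $t$ is odd and $z_t=y_0$ if $t$ is even. Put $u_t=z_t-z_{t-2}$. Let $f_t=g$ for odd $t$ and $f_t=h^*$ for even $t$, and set
$$\omega(y,x)=-\omega(x,y)=\langle y,Ax\rangle.$$

The method takes $\rho\in(0,1)$, and throughout the paper $r=\rho^2$. It also takes real coefficients $c_1=1,c_3,c_5,\dots$ and weights $b_1>0$, $b_2\ge0$ with $b_1+(1+r^2)b_2=1$. With $\tau=r^{-2}-1$, it computes for $t\ge1$
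$$\begin{aligned}\tilde z_t&=z_{t-1}+\frac1{1+r}\sum_{j=1,3,5,\dots}(r^2c_j-c_{j+2})\,u_{t-j},\\ z_t&=\arg\min_z\Big\{f_t(z)+\omega(\tilde z_t,z)+\frac{b_1}\tau D(z,z_{t-2})+\frac{b_2r^2}\tau D(z,z_{t-4})\Big\}.\end{aligned}\tag{4}$$
Each half-step needs one product and one Bregman proximal step.

Call a two-sided sequence $(z_t)$ *admissible* if $z_t\in\operatorname{dom}\partial f_t$ for all $t$ and only finitely many $u_t$ are nonzero. For such a sequence, put $R_t=u_{t+2}+u_{t+4}+\cdots$ and $a_t=r^{-t-2}-r^{-t}$, and define
$$N=\sum_{t\in\mathbb Z}r^{-t}\big[b_1D(z_t,z_{t-2})+b_2D(z_{t+2},z_{t-2})\big],\qquad V=\frac12\sum_{t\in\mathbb Z}a_t\|R_t\|^2,$$
$$\Omega=(1-r)\sum_{s<t,\ t-s\text{ odd}}r^{-t}c_{t-s}\,\omega(u_s,u_t).$$
Convergence of (4) reduces to one inequality between these quantities.

**Lemma 3.1.** Consider a problem in $\mathsf B(\kappa)$. Suppose there is $\beta<1$ such that $|\Omega|\le\beta(N+V)$ for every admissible sequence. Then method (4) satisfies
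$$E_K\le\frac{2+(1-r)\kappa}{b_1(1-\beta)}\,\rho^{4K-2}E_0\qquad(K\ge1).$$

*Proof.* See Appendix A.

## 4 Optimal rates of nonlinear primal-dual methods

### 4.1 Operators that factor through a Hilbert space

For odd $j$, define
$$k_j=\frac2\pi\Big(\frac1j+\sum_{l\in\mathbb Z}\frac{r^{|l|}}{j+2l}\Big).$$
Summing the series for $j=1$ gives
$$k_1=\frac2\pi\Big(1+\frac{1-r}\rho\operatorname{artanh}\rho\Big),\qquad\Lambda(\rho):=\frac{\rho k_1}{1-r}=\frac2\pi\Big(\frac\rho{1-\rho^2}+\operatorname{artanh}\rho\Big).\tag{5}$$
The function $\Lambda$ is an increasing bijection from $(0,1)$ to $(0,\infty)$.

**Proposition 4.1.** Let $\kappa>0$.

(a) If $\Lambda(\rho)>\kappa$, then method (4) with $b_1=1$, $b_2=0$ and $c_j=\rho^{j-1}k_j/k_1$ satisfies, on $\mathsf H(\kappa)$,
$$E_K\le\frac4{1-\kappa/\Lambda(\rho)}\,\rho^{4K-2}E_0.$$

(b) If $\Lambda(\rho)=\kappa$, then for every $K\ge1$ and $\delta>0$ there is a finite-dimensional problem in $\mathsf H(\kappa)$, with $E_0>0$, on which every nonlinear primal-dual method has
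$$E_K\ge(\rho^{4K-2}-\delta)E_0.$$

(c) Consequently, $\vartheta_{\mathsf H}(\kappa)=\big(\Lambda^{-1}(\kappa)\big)^4$.

*Proof.* See Appendix B.

**Remark 4.1.** For $\alpha>0$ we have $\Lambda(e^{-\alpha})>1/(\pi\sinh\alpha)\ge1/(2\sinh(\pi\alpha/2))$. Hence $\vartheta_{\mathsf H}(\kappa)<\theta^{4/\pi}$ for every $\kappa$. Formula (5) also gives $\kappa\log(1/\vartheta_{\mathsf H}(\kappa))\to4/\pi$ as $\kappa\to\infty$.

### 4.2 Arbitrary Banach spaces

The analysis in [1] applies strong convexity to pairs of points. Applying it inside the triangle spanned by three consecutive iterates gives more. The second center in (4) lets the method use this.

**Proposition 4.2.** Let $\kappa=\sqrt\theta/(1-\theta)$ with $\theta\in(0,1)$, and choose
$$\rho^4=\theta^{1.01},\quad b_2=\frac1{23+r^2},\quad b_1=22b_2,\quad c_3=\frac{28r^2}{271+14r+6r^2},\quad c_5=c_7=\dots=0.$$
Then method (4) satisfies $E_K\le C\theta^{1.01K}E_0$ on $\mathsf B(\kappa)$, where $C$ depends only on $\kappa$.

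*Proof.* See Appendix C.

The factorization hypothesis in Proposition 4.1 cannot be removed.

**Proposition 4.3.** We have
$$\limsup_{\kappa\to\infty}\ \kappa\log\frac1{\vartheta_{\mathsf B}(\kappa)}<\frac4\pi.$$
In particular, $\vartheta_{\mathsf H}(\kappa)<\vartheta_{\mathsf B}(\kappa)<\theta$ for all large $\kappa$.

*Proof.* See Appendix D.

## 5 Applications to machine learning

In both examples the simplex is regarded as a subset of its affine hull, where the entropy is essentially smooth.

### 5.1 Entropy-regularized logistic regression

Consider the simplex formulation of logistic regression from [1, Section 5.1], with an added entropy penalty:
$$\min_{x\in\Delta_n}\ \lambda\sum_jx_j\log x_j+\frac1m\sum_{i=1}^m\log\big(1+e^{[Ax]_i}\big).$$
The norms and kernels chosen there give $\gamma_g=\lambda$ and $\gamma_{h^*}=4m$, and the dual norm is Euclidean. Proposition 4.1(a) therefore applies with $\kappa=\|A\|_{1,2}/(2\sqrt{m\lambda})$, where $\|A\|_{1,2}$ is the largest Euclidean norm of a column.

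This constant costs $O(mn)$ operations, and both proximal steps have closed forms. The memory adds $O(k(m+n))$ operations to iteration $k$.

### 5.2 Regularized matrix games

Proposition 4.2 applies to (1) for every payoff matrix, with $\kappa=\max|A_{ij}|/\lambda$.

If $A_{ij}=\langle p_i,q_j\rangle$ for vectors in a Hilbert space, then Proposition 4.1(a) applies with $\kappa=\max_i\|p_i\|\max_j\|q_j\|/\lambda$, and (4) takes the form (2). For a Gram matrix the two values of $\kappa$ coincide. The method never needs the vectors $p_i,q_j$.

## 6 Discussion

Non-quadratic kernels have a definite cost. They lower the best asymptotic exponent from the Euclidean value $2/\kappa$ to $4/(\pi\kappa)$, and general norms lower it further. The rate of [1] is thus asymptotically within a factor $4/\pi$ of optimal in the exponent, although it is optimal for no value of $\kappa$.

The lower bounds concern the methods of Definition 2.1 and worst-case kernels. They do not cover methods that use the inner product of a Hilbertian norm directly, or that exploit one particular kernel. The factor $1.01$ serves to disprove optimality and has no practical value. Finding $\vartheta_{\mathsf B}(\kappa)$ exactly remains open.

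# Appendices

## A Proof of Lemma 3.1

We derive a one-step inequality, sum its bilinear terms, and conclude.

**Part 1.** Let $\bar z_t=\bar x$ for odd $t$ and $\bar z_t=\bar y$ for even $t$. Fix $K$ and redefine $z_t=\bar z_t$ for $t>2K$. The resulting sequence is admissible, and $R_t=\bar z_t-z_t$. Below, $s$ and $t$ have opposite parities. Put
$$m_{ts}=(1-r)r^{-t}c_{t-s},\qquad\mu_t=m_{t+1,t},\qquad\varepsilon_t=r^{-t-2}D(\bar z_t,z_t),$$
so that $a_t=\mu_t+\mu_{t+1}=\tau r^{-t}$. Define
$$q_t=-a_t\,\omega(R_{t-1},R_t)+\sum_{s<t}(m_{ts}-m_{t+2,s})\,\omega(u_s,R_t).$$

Let $1\le t\le2K$. By (4), $q_t=a_t\,\omega(\tilde z_t-\bar z_{t-1},R_t)$. The point $\bar z_t$ minimizes the 1-strongly convex function $f_t+\omega(\bar z_{t-1},\cdot)$, so
$$f_t(z_t)-f_t(\bar z_t)-\omega(\bar z_{t-1},R_t)\ge\tfrac12\|R_t\|^2.$$
Apply (3) at $\bar z_t$ to $a_t$ times the objective in (4), and use $\tau+b_1+b_2r^2=(b_1+b_2)r^{-2}$. Combining the two inequalities gives
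$$\frac{a_t}2\|R_t\|^2+r^{-t}\big[b_1D(z_t,z_{t-2})+b_2r^2D(z_t,z_{t-4})\big]\le b_1(\varepsilon_{t-2}-\varepsilon_t)+b_2(\varepsilon_{t-4}-\varepsilon_t)+q_t.\tag{6}$$
For $t>2K$, (6) holds with equality because $z_t=\bar z_t$.

**Part 2.** Since $u_t=R_{t-2}-R_t$, summation by parts gives
$$\sum_{t>s}(m_{ts}-m_{t+2,s})R_t=\mu_sR_{s-1}-\sum_{t>s}m_{ts}u_t.$$
Write $w_t=\omega(R_{t-1},R_t)$. By antisymmetry, $\omega(u_s,R_{s-1})=w_{s-1}+w_s$. As $u_s=0$ for $s\le0$, we obtain
$$\sum_{t\ge1}q_t=-\sum_{t\ge1}(\mu_t+\mu_{t+1})w_t+\sum_{s\ge1}\mu_s(w_{s-1}+w_s)-\Omega=\mu_1w_0-\Omega.$$
Here $\mu_1=(1-r)r^{-2}$, and $|w_0|\le\kappa E_0$ by (A5).

**Part 3.** Sum (6) over $t\ge1$. The terms in $\varepsilon$ telescope to $\varepsilon_{-1}+\varepsilon_0\le r^{-2}E_0$. The left side sums to $N+V$ minus the terms of $V$ with $t\le0$. Those terms total
$$\tfrac12r^{-1}\|R_{-1}\|^2+\tfrac12r^{-2}\|R_0\|^2\le r^{-2}E_0.$$
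Therefore
$$(1-\beta)(N+V)\le\big(2+(1-r)\kappa\big)r^{-2}E_0.$$
The terms $t=2K+1$ and $t=2K+2$ show that $N\ge b_1r^{-2K-1}E_K$, which proves the lemma. ∎

## B Proof of Proposition 4.1

Part 1 proves (a). Part 2 gives a general construction of hard problems, and Part 3 uses it to prove (b). Statement (c) follows from (a) and (b).

**Part 1.** Rescale the factorization so that $\|A_1\|,\|A_2\|\le\sqrt\kappa$. Given an admissible sequence, set $p_t=A_1u_t$ for odd $t$ and $p_t=A_2^*u_t$ for even $t$. Since $k_{-j}=-k_j$,
$$\Lambda(\rho)\,\Omega=\sum_{t\text{ odd},\ s\text{ even}}k_{t-s}\,\rho^{-s-t}\langle p_s,p_t\rangle.$$

Let $W(\xi)=1+\sum_{l\in\mathbb Z}r^{|l|}\cos2l\xi$. This is one plus a Poisson kernel, so it is positive. Termwise integration over $[-\pi,\pi]$ gives
$$\frac1{2\pi}\int W\operatorname{sgn}(\xi)\sin j\xi\,d\xi=k_j\quad(j\text{ odd}),\qquad\frac1{2\pi}\int W\cos j\xi\,d\xi=\mathbf 1_{j=0}+\rho^{|j|}\quad(j\text{ even}).$$
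In the complexification of $H$, let $P(\xi)$ and $Q(\xi)$ be the sums of $\rho^{-t}e^{\mathrm it\xi}p_t$ over odd and even $t$, respectively. Then
$$\Lambda(\rho)|\Omega|=\Big|\frac1{2\pi}\int W\operatorname{sgn}(\xi)\operatorname{Im}\langle P,Q\rangle\,d\xi\Big|\le\frac1{4\pi}\int W\big(\|P\|^2+\|Q\|^2\big)\,d\xi.$$
The right side equals
$$\frac12\sum_tr^{-t}\|p_t\|^2+\frac12\sum_{s-t\text{ even}}r^{-\min(s,t)}\langle p_s,p_t\rangle.$$

The first term is at most $\kappa N$ by (A5). Because $r^{-t}=a_{t-2}+a_{t-4}+\cdots$, the second term equals
$$\frac12\sum_ta_t\|p_{t+2}+p_{t+4}+\cdots\|^2\le\kappa V.$$
Lemma 3.1 thus applies with $\beta=\kappa/\Lambda(\rho)$. Finally, $(1-r)\kappa<\rho k_1\le4/\pi<2$, which gives (a).

**Part 2.** Fix $\rho\in(0,1)$ and $n>2K$. We use vectors $v=(v_2,\dots,v_n)$, whose odd coordinates form $x$ and whose even coordinates form $y$. Coordinates outside this range are zero. Define
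$$\langle y,Ax\rangle=\kappa\sum_{t\text{ even}}y_t(x_{t-1}-x_{t+1}).\tag{7}$$
Put $d_t=\rho^t-\rho^{n+1}$ and $d=(d_2,\dots,d_n)$. Let $\sigma_t=v_t/d_t$, with the conventions $\sigma_t=1$ for $t<2$ and $\sigma_t=0$ for $t>n$. The set
$$\mathcal C=\{v:\ \sigma_t\ge\sigma_{t+2}\text{ for all }t\}$$
is a product of two simplices, and $0\le v\le d$ on it. Let $T_t$ be the map that zeroes the coordinates with index larger than $t$. It maps $\mathcal C$ into itself.

Suppose that the two blocks carry norms, and that $\Phi(v)$ is the sum of a finite function of $x$ and a finite function of $y$ such that:

1. each summand is 1-strongly convex for its norm;
2. on $\mathcal C$, neither summand increases under any $T_t$, $t\ge1$;
3. $\Phi$ is differentiable at $d$, and $\partial_t\Phi(d)\le\kappa(1-r)\rho^{t-1}$ for $2\le t\le n$.

We claim that for every $\delta>0$ there is a problem with these norms and the operator (7), satisfying (A1)–(A7), on which every method has
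$$\frac{E_K}{E_0}\ge\frac{\Phi(d)-\Phi(T_{2K}d)}{\Phi(d)-\Phi(0)}-\delta.\tag{8}$$

*The problem.* With $|\cdot|$ the coordinate Euclidean norm, define
$$\phi(v)=(1+M\epsilon)\min_{w\in\mathcal C}\Big\{\Phi(w)+\frac{|v-w|^2}{2\epsilon}\Big\}.$$
This function splits into two finite $C^1$ kernels. On each block, the conjugate of the minimum is a 1-smooth function plus $\epsilon|\cdot|^2/2$. It is therefore $(1+M\epsilon)$-smooth for a constant $M$ that depends only on the norms. With this $M$, both kernels are 1-strongly convex. They inherit property 2 on the whole space, and $\phi\to\Phi$ uniformly on $\mathcal C$ as $\epsilon\to0$.

Take $g=\phi_{\mathcal X}$ and $h^*(y)=\phi_{\mathcal Y^*}(y)-\kappa d_1y_2$ on the two factors of $\mathcal C$, and $+\infty$ elsewhere. Start at the origin. Assumptions (A1)–(A7) hold. In particular, $h$ is finite because $h^*$ has compact domain.

*The reachable points.* Let $L_t$ be the range of $T_t$. A point $v\in L_t$ minimizes $\phi$ over $v+L_t^\perp$, so $\nabla\phi(v)\in L_t$. If $p\in L_t$, the objectives in Definition 2.1 do not increase under $T_t$, provided $t\ge2$ on the dual side. Their unique minimizers therefore lie in $L_t$.

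Both $A$ and $A^*$ raise the largest index by at most one. By induction, $X_k\subset L_{2k-1}$ and $Y_k\subset L_{2k}$.

*The error.* Let $\bar v$ be the saddle point. For every $v\in L_{2K}$,
$$D(\bar v,v)=\phi(\bar v)-\phi(T_{2K}\bar v)+D(T_{2K}\bar v,v).$$
Thus $E_K\ge\phi(\bar v)-\phi(T_{2K}\bar v)$. Also $E_0=\phi(\bar v)-\phi(0)$, since $\nabla\phi(0)=0$.

We have $d_{t-1}-d_{t+1}=(1-r)\rho^{t-1}$. By property 3, $d$ minimizes
$$\Phi(v)-\kappa\sum_t(d_{t-1}-d_{t+1})v_t$$
over $\mathcal C$. Since $d_{n+1}=0$, this says that $d$ is the saddle point of the problem with $\Phi$ in place of $\phi$. That saddle point is unique, so compactness and uniform convergence give $\bar v\to d$ as $\epsilon\to0$. This proves (8).

**Part 3.** Let $G_j$ be the Fourier coefficients of $2|\sin\xi|$:
$$G_j=\frac4{\pi(1-j^2)}\quad(j\text{ even}),\qquad G_j=0\quad(j\text{ odd}).$$
The form $G(v,w)=\sum_{s,t}G_{t-s}v_sw_t$ is an inner product on each block. By Parseval's identity and the Cauchy–Schwarz inequality,
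$$|\langle y,Ax\rangle|\le\kappa\sqrt{G(x,x)\,G(y,y)}.\tag{9}$$
With these norms, the problems of Part 2 belong to $\mathsf H(\kappa)$. Define
$$S_t(v)=\sum_{2\le s<t}|G_{t-s}|(d_s-v_s),\qquad\Phi_0(v)=\sum_{t=2}^nv_t\Big(\frac2\pi v_t+S_t(v)\Big).$$

The Hessian of $\Phi_0$ is $G$, which gives property 1. The term with index $t$ is nonnegative on $\mathcal C$, vanishes when $v_t=0$, and involves no later coordinate. This gives property 2.

For property 3, note that $\sum_{j\ge0}G_j=2/\pi$ and, by partial fractions, $\sum_{j\ge0}G_j\rho^j=k_1$. For $t\le n<t+j$, both $G_j$ and $d_{t+j}$ are nonpositive. Hence
$$\partial_t\Phi_0(d)=\sum_{j=0}^{n-t}G_jd_{t+j}\le\sum_{j\ge0}G_jd_{t+j}=k_1\rho^t-\frac2\pi\rho^{n+1}.\tag{10}$$
Property 3 follows when $\kappa=\Lambda(\rho)$.

Finally, $\Phi_0(T_td)=\frac2\pi\sum_{s=2}^td_s^2$. As $n\to\infty$, the ratio on the right of (8) tends to $\sum_{t>2K}r^t/\sum_{t\ge2}r^t=\rho^{4K-2}$. This proves (b). ∎

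## C Proof of Proposition 4.2

We prove an inequality for three points, use it to bound $\Omega$, and check that $\beta<1$.

**Part 1.** Let $z,z',z''$ lie in the interior of the domain of a kernel, and put $u=z'-z$ and $u'=z''-z'$. The function $F=D(\cdot,z)$ is 1-strongly convex. With $q=(z+z'')/2$ and $w=(5z'+q)/6$, we have
$$F(q)\le\tfrac12F(z'')-\tfrac18\|u+u'\|^2,$$
$$\tfrac1{288}\|11u+u'\|^2\le F(w)\le\tfrac56F(z')+\tfrac16F(q)-\tfrac5{288}\|u-u'\|^2.$$
Combine these, multiply by $288$, and add $144\|u\|^2\le288F(z')$. This gives
$$144\|u\|^2+\|11u+u'\|^2+5\|u-u'\|^2+6\|u+u'\|^2\le24\big[22D(z',z)+D(z'',z)\big].\tag{11}$$

**Part 2.** For an admissible sequence, define
$$\begin{aligned}\Sigma=\sum_t\rho^{-2t-1}\big[&22\,\omega(u_t,11u_{t+1}+u_{t+3})+20\,\omega(u_t-u_{t+2},u_{t+1})\\&+6\,\omega(u_t+u_{t+2},u_{t+1}+u_{t+3})+3\,\omega(u_t,u_{t+1})\big].\end{aligned}$$
Put $p(r)=271+14r+6r^2$. Collecting terms by antisymmetry yields
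$$\Sigma=\sum_t\rho^{-2t-1}\big[p(r)\,\omega(u_t,u_{t+1})+28\,\omega(u_t,u_{t+3})\big]=\frac{\rho\,p(r)}{1-r}\,\Omega.$$

For $a,b>0$, we have
$$2\sqrt{ab}\,\rho^{-2t-1}|\omega(v,w)|\le\kappa\big(ar^{-t}\|v\|^2+br^{-t-1}\|w\|^2\big).$$
Apply this to the four terms defining $\Sigma$, with $(a,b)=(121,1)$, $(5,20)$, $(3,3)$ and $(\frac32,\frac32)$ respectively. Since $121+20+3=144$,
$$|\Sigma|\le\kappa\sum_tr^{-t}\big[144\|u_t\|^2+\|11u_t+u_{t+2}\|^2+5\|u_t-u_{t+2}\|^2+6\|u_t+u_{t+2}\|^2\big].$$
By (11), the right side is at most $24(23+r^2)\kappa N$. Hence $|\Omega|\le\beta N$ with
$$\beta=\kappa\,\frac{1-r}\rho\cdot\frac{24(23+r^2)}{p(r)}.$$

**Part 3.** Write $\rho=e^{-\alpha}$, $\zeta=1-r$ and $\nu=2/1.01$. Then $\kappa=1/(2\sinh\nu\alpha)$, and
$$\frac1\beta=\frac{291-26\zeta+6\zeta^2}{1.01\,(288-24\zeta+12\zeta^2)}\cdot\frac{\sinh\nu\alpha}{\nu\sinh\alpha}.$$
For every integer $l\ge0$ we have $\nu^{2l}\ge3^l\ge1+\frac23l(2l+1)$. Comparing Taylor coefficients shows that the last factor is at least $1+\alpha^2/3$. This is at least $1+\zeta^2/12$, because $\zeta\le2\alpha$.

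As $291-26\zeta+6\zeta^2\ge271$ on $[0,1]$,
$$(291-26\zeta+6\zeta^2)\Big(1+\frac{\zeta^2}{12}\Big)-1.01\,(288-24\zeta+12\zeta^2)\ge0.12-1.76\zeta+15\zeta^2.$$
The last quadratic has negative discriminant and is therefore positive. Thus $\beta<1$, and Lemma 3.1 completes the proof. ∎

## D Proof of Proposition 4.3

We keep the notation of Appendix B and take $\rho\ge1/2$. Then $d_{t+2}\le d_t\le12d_{t+2}$ whenever $t+2\le n$. We replace $\Phi_0$ by a maximum of quadratics and verify properties 1–3 in turn. The number $\eta>0$ is a small absolute constant, and the constants in $O(\cdot)$ are absolute.

For $2\le t\le n$, define
$$\psi_t(v)=\frac{\partial_t\Phi_0(v)}{G_0d_t}=\sigma_t+\frac{S_t(v)-\sum_{j>t}|G_{j-t}|v_j}{G_0d_t},$$
$$B_t(v)=0.02+1.05\,\sigma_t-1.1\,\psi_t(v)^2-2(1-\sigma_{t-2})-2\sigma_{t+2}.$$
On each block, with $t$ ranging over the indices of that block, set
$$\Phi=(1+\eta)\Phi_0+\frac{2\eta}\pi\Big(-1.05\sum_td_tv_t+\max\big\{0,\ \max_td_t^2B_t\big\}\Big).\tag{12}$$

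**Part 1.** Let $e_t$ be the coordinate vectors. Each summand of $\Phi$ is a maximum of quadratics whose Hessians are $(1+\eta)G$ or one of the smaller forms
$$H_t(v)=(1+\eta)G(v,v)-1.1\,\eta\,G(e_t,v)^2/G_0.$$
Give each block the norm whose unit ball is the convex hull of its ellipsoids $\{H_t\le1\}$. Every one of these quadratics is 1-strongly convex for that norm, and so is their maximum. This is property 1.

We must also check that $\|A\|\le\kappa$. By homogeneity and convexity, it suffices to prove
$$2\langle y,Ax\rangle/\kappa\le H_t(x)+H_s(y)\qquad(t\text{ odd},\ s\text{ even}).\tag{13}$$
By (9), the form $G(x,x)+G(y,y)+2\langle y,Ax\rangle/\kappa$ is positive semidefinite. So the two blocks, with their $G$-norms, embed isometrically in one Euclidean space in which $x\cdot y=\langle y,Ax\rangle/\kappa$. In that space the unit vectors $p=e_t/\sqrt{G_0}$ and $q=e_s/\sqrt{G_0}$ satisfy $|p\cdot q|\le1/G_0=\pi/4$.

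Write $x=w+w'$ and $y=w-w'$. Then (13) is equivalent to
$$1.1\big[(p\cdot x)^2+(q\cdot y)^2\big]\le2|w|^2+(2+4/\eta)|w'|^2.$$
The left side is at most $1.1(1+\pi/4)(|w|+|w'|)^2\le1.97(|w|+|w'|)^2$. By Cauchy–Schwarz, this is at most $2|w|^2+(4/\eta)|w'|^2$ once $\eta\le0.03$. This proves (13).

**Part 2.** For property 2, it suffices to remove the last coordinate in one block. Let $v\in\mathcal C$ vanish beyond index $t$ in that block, and let $v'$ be obtained by setting $v_t=0$. With $S=S_t(v)=S_t(v')\ge0$,
$$\Phi_0(v)-\Phi_0(v')=v_t\Big(\frac2\pi v_t+S\Big).$$
For $i\ge t+2$ we have $B_i(v')<0$. This leaves two cases.

*Case 1: the maximum in (12) at $v'$ is attained by $d_t^2B_t$.* Here $\psi_t(v')=S/(G_0d_t)$ and $\psi_t(v)=\psi_t(v')+\sigma_t$. Evaluating the same quadratic at $v$ gives
$$\Phi(v)-\Phi(v')\ge(1-0.1\eta)\,v_t\Big(\frac2\pi v_t+S\Big)\ge0.$$

*Case 2: it is not.* We first show that $S\ge\delta_0d_t$ for an absolute constant $\delta_0>0$. Suppose instead that $S<\delta_0d_t$. Then $1-\sigma_{t-2}=O(\delta_0)$ and $\psi_t(v')=O(\delta_0)$. For small $\delta_0$ it follows that:

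- $B_t(v')>0$;
- $B_{t-2}(v')\le1.07-1.1\sigma_{t-2}^2<0$ if $t\ge4$, because $\psi_{t-2}(v')\ge\sigma_{t-2}$;
- $B_i(v')\le1.07-2\sigma_{t-2}<0$ for $i\le t-4$.

This would put us in Case 1. Hence $S\ge\delta_0d_t$.

Next we show that the maximum in (12) decreases by at most $O(S+d_t)v_t$ from $v'$ to $v$. This is clear if it vanishes at $v'$. Otherwise it is attained by some $i\le t-2$ with $B_i(v')>0$. This forces $|\psi_i(v')|<1$, and $\sigma_{i+2}<0.54$ at $v'$.

From $v'$ to $v$, the value of $\psi_i$ changes by $|G_{t-i}|v_t/(G_0d_i)\le1$. So $d_i^2\psi_i^2$ changes by $O(|G_{t-i}|d_iv_t)$.

- If $i=t-2$, this change is $O(d_tv_t)$, and so is the additional term $2d_i^2\sigma_t$.
- If $i\le t-4$, it is $O(Sv_t)$, because $S\ge0.46\,|G_{t-i-2}|d_{i+2}\ge|G_{t-i}|d_i/30$.

Therefore $\Phi(v)-\Phi(v')\ge v_t\big[S-O(\eta)(S+d_t)\big]$. Since $S\ge\delta_0d_t$, this is nonnegative for a small absolute $\eta$, which we now fix.

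**Part 3.** At $v=d$ every $B_t$ is negative, since either $\sigma_{t+2}=1$ or $\psi_t=1$. Thus $\Phi$ is differentiable at $d$, and (10) gives
$$\partial_t\Phi(d)\le\rho^t\Big[(1+\eta)k_1-1.05\,\frac{2\eta}\pi\Big].$$
Property 3 therefore holds with
$$\kappa=\frac\rho{1-r}\Big[(1+\eta)k_1-1.05\,\frac{2\eta}\pi\Big].\tag{14}$$

At a truncation of $d$, the maximum in (12) equals $0.02\,d_t^2$, where $t$ is the first zeroed index of the block. It equals $0$ if no index is zeroed. Hence
$$\Phi(d)-\Phi(T_{2K}d)\ge\frac1\pi\sum_{t=2K+1}^nd_t^2,\qquad\Phi(d)-\Phi(0)\le\frac2\pi\sum_{t=2}^nd_t^2.$$
Letting $n\to\infty$ in (8), every method has worst-case ratio $E_K/E_0$ at least $\frac12\rho^{4K-2}$ on $\mathsf B(\kappa)$. So $\vartheta_{\mathsf B}(\kappa)\ge\rho^4$.

Every large $\kappa$ has the form (14) for some $\rho\ge1/2$. As $\kappa\to\infty$ we have $\rho\to1$ and $k_1\to2/\pi$. We conclude that
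$$\limsup_{\kappa\to\infty}\ \kappa\log\frac1{\vartheta_{\mathsf B}(\kappa)}\le\frac4\pi\Big(1-\frac\eta{20}\Big).\qquad∎$$
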